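# Characteristic Kernels on Non-Abelian Groups: When a Criterion Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

On an Abelian or compact group, the Fourier transform decides whether a shift-invariant kernel is characteristic. We determine how far a criterion of any form can extend. For every second countable, connected, locally compact group, the set of characteristic shift-invariant kernels is either Borel or complete coanalytic, and we decide which from the structure of the group. In the second case, no necessary and sufficient condition can be built from countably many limits and inequalities. The same dichotomy holds for finitely generated linear groups, where the set is Borel exactly when the group is virtually Abelian. For example, a criterion exists on $SE(3)$ and $SL_n(\mathbb R)$, and none exists on $SE(3)\times\mathbb R$, on the Heisenberg group, or on a non-Abelian free group.

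## 1 Introduction

A bounded positive definite kernel sends each probability distribution to its mean element in a reproducing kernel Hilbert space. The kernel is *characteristic* if this map is injective. This property makes kernel two-sample tests consistent against all alternatives [4].

Exact conditions are known in several settings. A real shift-invariant kernel on $\mathbb R^n$ is characteristic if and only if its spectral measure has full support [16]. Fukumizu, Sriperumbudur, Gretton and Schölkopf [3] extended this to locally compact Abelian groups, gave a sufficient condition on compact groups, and proposed going on to more general algebraic structures. Said, Da Costa, Steinert and Mostajeran [13], continuing [17], give an exact condition on compact homogeneous spaces and treat integrable kernels on symmetric spaces of non-compact type. For kernels vanishing at infinity, injectivity on finite measures is equivalent to a density property [15]. To our knowledge, it has not been determined which non-compact, non-Abelian groups admit a criterion for all shift-invariant kernels, as in the Abelian theorem of [3].

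We answer this question for connected groups and for a large class of discrete groups. Each criterion above is a *Borel* condition on the kernel: a measure charges countably many open sets, countably many matrices are invertible, or countably many functions can be approximated. We therefore ask when the characteristic kernels form a Borel set. In the groups we treat, whenever the set is not Borel it is complete coanalytic, so the quantifier "for all pairs of distributions" cannot be removed from the definition. This way of closing a characterization problem follows the theorem of Kaufman and Solovay on sets of uniqueness for trigonometric series (see [8]).

Section 2 fixes the terminology. Section 3 contains the main construction, which turns a linear order into a kernel that is characteristic exactly when the order is a well-order. Section 4 applies it to discrete groups (Theorem 6). Section 5 classifies all connected groups (Theorem 11). There, criteria have only two sources: matrix-valued Fourier analysis on $\mathbb R^d$, and decay of matrix coefficients. Examples follow each classification.

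## 2 Preliminaries: Characteristic kernels and Borel criteria

All groups are locally compact, Hausdorff and second countable. Representations are unitary and act on separable spaces. We write $M(G)$ for the Banach algebra of finite complex measures on $G$, with unit $\delta_e$, and denote convolution by juxtaposition. For a vector $\xi$ in a representation $\pi$, we put $\mu\xi=\int\pi(x)\xi\,d\mu(x)$. The regular representation separates the points of $M(G)$, and so do the irreducible representations jointly [2]. On an Abelian group we use the convention $\widehat\mu(\gamma)=\int\gamma\,d\mu$.

Let $P(G)$ be the set of real-valued continuous positive definite functions on $G$. It is a Polish space under uniform convergence on compact sets. Let $\mathrm{Ch}(G)$ be the set of $\phi\in P(G)$ for which $\phi(y^{-1}x)$ is characteristic.

Each $\phi\in P(G)$ has the form $\langle\pi(x)\xi,\xi\rangle$ with $\xi$ cyclic, and

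$$\iint\phi(y^{-1}x)\,d\mu(x)\,d\bar\mu(y)=\|\mu\xi\|^2. \tag{1}$$

Thus $N(\phi)=\{\mu:\mu\xi=0\}$ is a closed left ideal, stable under complex conjugation. If it is nonzero, it contains a nonzero element of $L^1(G)$.

A subset of a Polish space is *analytic* if it is the projection of a Borel set, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of a zero-dimensional Polish space is a continuous preimage of it. A complete coanalytic set is not analytic. Hence it cannot be described by a Borel condition, or even by the existence of an auxiliary object satisfying one. We use two classical facts [7, Sections 15.A and 27.C].

- The image of a Borel set under a continuous map that is injective on it is Borel (Lusin–Souslin).
- Among the linear orders on $\mathbb N=\{1,2,\dots\}$, viewed as a closed subset of $2^{\mathbb N\times\mathbb N}$, the well-orders form a complete coanalytic set.

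The first assertion below is well known (see [14]).

**Lemma 1.** *We have $\phi\in\mathrm{Ch}(G)$ if and only if $N(\phi+1)=0$. If $G$ is non-compact, this is equivalent to $N(\phi)=0$. The set $\mathrm{Ch}(G)$ is coanalytic.*

*Proof.* Real measures of total mass zero are the multiples of differences of probabilities, and $N(\phi+1)$ consists of the elements of $N(\phi)$ with mass zero. If $G$ is non-compact and $\mu\ne0$, then $(\delta_g-\delta_e)\mu$ has mass zero and is nonzero for some $g$. Finally, $\phi\notin\mathrm{Ch}(G)$ means that some nonzero $f\in L^1(G)$ of mass zero makes Eq. (1) vanish. This is a Borel condition on $(\phi,f)$. $\square$

We construct kernels from countably many vectors $\xi_i$, lying in representations $\pi_i$, by

$$\phi(x)=\sum_i\alpha_i\operatorname{Re}\langle\pi_i(x)\xi_i,\xi_i\rangle,\qquad \alpha_i>0,\quad\sum_i\alpha_i\|\xi_i\|^2<\infty. \tag{2}$$

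A real measure $\mu$ lies in $N(\phi)$ if and only if $\mu\xi_i=0$ for all $i$. In particular, for fixed $c\in M(G)$ we can impose the equation $\mu c=0$ by using the vectors $c\eta$, with $\eta$ in a countable dense subset of $L^2(G)$.

## 3 Encoding linear orders in shift-invariant kernels

### 3.1 Switches

A *switch* consists of a vector $w$ in a representation of $G$ and real measures $p_n$ $(n\ge1)$ and $q_m$ $(m\ge0)$ with the following properties.

- **(S1)** $\sup_m\|q_m\|<\infty$ and $q_mw=0$. Moreover, $q_mp_n=p_n$ for $n\le m$, and $q_mp_n=0$ for $n>m$.
- **(S2)** If $\mu p_n=0$ for all $n$, then $\mu w=0$.

So the products $\mu p_n$ together determine $\mu w$, but any finite initial block of them can be changed at bounded cost without changing $\mu w$. We say that $\mu$ *annihilates* the switch if $\mu p_n=0$ for all $n$, and hence $\mu w=0$. Two switches are *disjoint* if every $q_m$ of either one annihilates the other.

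**Theorem 2.** *Let $C$ be a closed normal subgroup of $G$, and let $J$ be the set of real measures whose image in $G/C$ is zero. Suppose that there are pairwise disjoint switches $(w_{ij},p_{ij,n},q_{ij,m})$ and real measures $b_{ij}$, for $i,j\in\mathbb N$, such that*

*(a) for each $i$, the only $\mu\in J$ with $\mu b_{ij}w_{ij}=0$ for all $j$ is $\mu=0$;*

*(b) some nonzero $\mu_0\in J$ annihilates all the switches.*

*Then $\mathrm{Ch}(G)$ is complete coanalytic.*

*Proof.* The set $J$ is a closed two-sided ideal in the algebra of real measures, and its elements have mass zero.

A *word* is a finite sequence of pairs of positive integers. We write $sjn$ for the word $s$ followed by $(j,n)$. There are countably many words, so we may use them in place of the index $i$. Define

$$a_\emptyset=\delta_e,\qquad a_{sjn}=a_sb_{sj}p_{sj,n}.$$

Choose numbers $R_{sj}>0$ so large that

$$\sum_{s,j}R_{sj}^{-1}\,\|a_sb_{sj}\|\,\sup_m\|q_{sj,m}\|\le\tfrac12, \tag{3}$$

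and define

$$c_\emptyset=\delta_e,\qquad c_{sjn}=(c_sb_{sj}-R_{sj}\delta_e)\,p_{sj,n}. \tag{4}$$

Let $\prec$ be a linear order on $\mathbb N$. Give the empty word the label $\infty$, placed above every integer. If $s$ has label $\ell$, give $sjn$ the label

$$\max\nolimits_\prec\{h\in\{1,\dots,n\}:h\prec\ell\},$$

provided this set is non-empty. All other words are unlabelled. By Eq. (2), there is $\phi_\prec\in P(G)$ such that the real elements of $N(\phi_\prec)$ are the solutions of

$$\mu\in J,\qquad \mu w_{sj}=0\ \text{ for all }s,j,\qquad \mu c_s=0\ \text{ for all unlabelled }s. \tag{5}$$

The first condition is imposed by a countable dense subset of $L^2(G/C)$. We fix the weights in advance for all words, so that every $\phi_\prec$ is a subsum of one series. Whether a given word is labelled depends on finitely many comparisons. Hence $\phi_\prec$ depends continuously on $\prec$. Since elements of $J$ have mass zero, it remains to show that Eq. (5) has a nonzero solution if and only if $\prec$ has an infinite descending sequence.

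Let $\mu\ne0$ be a solution. Suppose that $\mu c_{sjn}=0$ for all $j,n$. By Eq. (4) and (S2),

$$\mu c_sb_{sj}w_{sj}=R_{sj}\,\mu w_{sj}=0\qquad\text{for all }j,$$

so $\mu c_s=0$ by (a). Thus every word with $\mu c_s\neq0$ has a one-step extension with the same property. Starting from $\mu c_\emptyset=\mu$, we obtain an infinite chain of such words. By Eq. (5) they are all labelled, and their labels strictly descend.

Conversely, suppose that $\prec$ is not a well-order. Call a word *live* if it is labelled and there is an infinite descending sequence below its label. The empty word is live, and $s$ is live whenever $sjn$ is. Let $s$ be live. Once defined, the labels of $sjn$ are $\prec$-nondecreasing in $n$, and they eventually reach or pass any given element below the label of $s$. So there is an integer $m(s)\ge0$ such that $sjn$ is live exactly when $n>m(s)$. Put

$$Y=\sum_{s\text{ live}}\sum_jR_{sj}^{-1}a_sb_{sj}\,q_{sj,m(s)},\qquad \mu=\mu_0(\delta_e-Y)^{-1}.$$

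The inverse exists by Eq. (3). Thus $\mu$ is a nonzero element of $J$, and $\mu=\mu_0+\mu Y$. From (b), (S1) and disjointness we obtain $\mu w_{sj}=0$ and

$$R_{sj}\,\mu p_{sj,n}=\begin{cases}\mu a_{sjn}&\text{if $s$ is live and $sjn$ is not},\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

We claim that $\mu c_s=\mu a_s$ if $s$ is live, and $\mu c_s=0$ otherwise. This holds for the empty word. Assume it for $s$, and write

$$\mu c_{sjn}=\mu c_sb_{sj}p_{sj,n}-R_{sj}\,\mu p_{sj,n}.$$

If $s$ is not live, both terms vanish. If $s$ is live, the first term is $\mu a_{sjn}$. By Eq. (6), the second term vanishes if $sjn$ is live and cancels the first otherwise. This proves the claim. Unlabelled words are not live, so $\mu$ solves Eq. (5). $\square$

### 3.2 Switches from Abelian subgroups

**Lemma 3.** *Let $Z$ be a closed non-compact Abelian subgroup of $G$, and let $\eta$ be a vector in a representation $\pi$ of $G$ on which $Z$ acts by a character $\chi$. There are real $u_m,v_n\in L^1(Z)$, $m,n\ge1$, such that*

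*(i) $\sup_m\|u_m\|<\infty$, $u_m\eta=\eta$, $u_mv_n=0$ for $n\le m$, and $u_mv_n=v_n$ for $n>m$;*

*(ii) if $\mu\in M(G)$ and $\mu v_n=0$ for all $n$, then $\mu\eta=0$.*

*If $Z$ is a Euclidean space and $\chi=1$, the $u_m$ can be taken radial.*

*Proof.* For any $\gamma\in\widehat Z$ there is $f\in L^1(Z)$ with $\|f\|<2$ whose transform equals $1$ near $\gamma$ and vanishes outside a prescribed neighborhood [12, Section 2.6]. Then $f+\bar f-f*\bar f$ is real and has norm at most $8$. Its transform equals $1$ near $\{\gamma,\bar\gamma\}$ and vanishes outside a prescribed symmetric neighborhood of that set.

The group $\widehat Z$ is metrizable and has no isolated points. Put $E=\{\chi,\bar\chi\}$ and $U_1=\widehat Z$. Given a symmetric open neighborhood $U_n$ of $E$, choose $\chi_n\in U_n\setminus E$ within distance $1/n$ of $\chi$, and a compact symmetric neighborhood $L_n\subset U_n\setminus E$ of $\chi_n$. Take a real $v_n$ with $\widehat v_n(\chi_n)=1$ and $\widehat v_n=0$ outside $L_n$. Take a real $u_n$ of norm at most $8$ whose transform vanishes on $L_1\cup\dots\cup L_n$ and equals $1$ on a symmetric open neighborhood $U_{n+1}\subset U_n$ of $E$. This gives (i).

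In the Euclidean case, take instead $\widehat u_m(\gamma)=\theta(8^m\gamma)$, where $\theta$ is real, smooth and radial, equals $1$ for $|\gamma|\le1$, and vanishes for $|\gamma|\ge2$. Let $\widehat v_n$ be a radial bump supported in $2\cdot8^{-n}\le|\gamma|\le8^{1-n}$ and equal to $1$ at some point $\chi_n$.

To prove (ii), let $h\in C_c(G)$ and put $h_\gamma(x)=\int_Zh(xz)\overline{\gamma(z)}\,dz$. These functions are continuous, uniformly bounded, and satisfy $h_\gamma(xz)=\gamma(z)h_\gamma(x)$. Hence

$$\int h_{\chi_n}\,d\mu=\int h_{\chi_n}\,d(\mu v_n)=0,$$

and $\int h_\chi\,d\mu=0$ by dominated convergence. Replace $h$ by $hF$, where $F(x)=\langle\pi(x)\eta,\zeta\rangle$. Since $(hF)_\chi=h_1F$, we get $\int h_1F\,d\mu=0$. Every function in $C_c(G/Z)$ has the form $h_1$ [2, Section 2.6]. Letting $h_1$ increase to $1$ gives $\langle\mu\eta,\zeta\rangle=0$ for every $\zeta$. $\square$

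Put $u_0=\delta_e$. Suppose that $r,r'$ are real measures, that $r'r=r$, and that $r$ commutes with every $u_m$. Then

$$w=r\eta,\qquad p_n=rv_n,\qquad q_m=(\delta_e-u_m)\,r' \tag{7}$$

is a switch. Indeed, $q_mr=r(\delta_e-u_m)$ gives (S1), and Lemma 3(ii) applied to $\mu r$ gives (S2). Any $\mu$ with $\mu r=0$ annihilates this switch. Two switches of this form are disjoint if $r_1'r_2=r_2'r_1=0$.

## 4 Characteristic kernels on discrete groups

### 4.1 Finite systems over an Abelian subgroup

We begin with the positive result, in a form that also applies to connected groups.

**Lemma 4.** *Let $A$ be a closed subgroup of $G$ isomorphic to $\mathbb Z^d$ or $\mathbb R^d$, and let $t_1,\dots,t_n\in M(G)$. The set of $\phi\in P(G)$ for which*

$$f_1t_1+\dots+f_nt_n\in N(\phi)$$

*has a nonzero solution $(f_1,\dots,f_n)\in L^1(A)^n$ is Borel.*

*Proof.* The solutions form an $L^1(A)$-module. Let $B_k$ be the set of $\phi$ having $k$ solutions whose Fourier transforms are linearly independent at some point of $\widehat A$. We must show that $B_1$ is Borel. Since $B_{n+1}$ is empty, it suffices to show that $B_k$ is Borel when $B_{k+1}$ is.

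Fix countably many nonzero $h\in L^1(A)$ such that every non-empty open subset of $\widehat A$ contains the support of some $\widehat h$. Given such an $h$ and a set $E$ of $k$ columns, call a $k\times n$ matrix $F$ over $L^1(A)$ a *witness* for $\phi$ if

- its rows are solutions;
- its submatrix $F_E$ equals $hI_k$;
- $\widehat F=0$ wherever $\widehat h=0$.

This is a closed condition on $(\phi,F)$, and it implies $\phi\in B_k$.

Conversely, let $\phi\in B_k$. There are a matrix $F'$ of solutions, a set $E$ and a point $\gamma$ with $\det\widehat{F'_E}(\gamma)\ne0$. By Wiener's lemma, some $g\in L^1(A)$ satisfies $\widehat g\det\widehat{F'_E}=1$ on a neighborhood of $\gamma$. If $\widehat h$ is supported there, then $hg\operatorname{adj}(F'_E)F'$ is a witness.

For $\phi\notin B_{k+1}$, there is at most one witness with given $h$ and $E$. Otherwise, a row of the difference of two witnesses would have nonzero transform at some $\gamma$, necessarily with $\widehat h(\gamma)\ne0$. That row vanishes in the columns $E$, so at $\gamma$ it is independent of the $k$ rows of either witness. This would put $\phi$ in $B_{k+1}$. By the Lusin–Souslin theorem, $B_k\setminus B_{k+1}$ is a countable union of Borel sets. $\square$

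### 4.2 The dichotomy for discrete groups

Let $FC(G)$ be the normal subgroup of elements with finite conjugacy class.

**Theorem 5.** *If a countable discrete group $G$ has an infinite Abelian subgroup $A$ with $A\cap FC(G)=\{e\}$, then $\mathrm{Ch}(G)$ is complete coanalytic.*

*Proof.* For $\chi\in\widehat A$, let $\eta_\chi$ be the canonical unit vector of the representation induced from $\chi$. The group $A$ acts on it by $\chi$, and its positive definite function is $\chi$ extended by zero. We first show that, for finitely supported $f$ and non-empty open $O\subset\widehat A$,

$$\sup_{\chi\in O,\ g\in G}\|f\delta_g\eta_\chi\|\ge\|f\|_2. \tag{8}$$

Let $\psi$ be the Haar average over $O$ of these positive definite functions. It is supported on $A$, equals $1$ at $e$, and vanishes at infinity by the Riemann–Lebesgue lemma. The average of $\|f\delta_g\eta_\chi\|^2$ over $O$ is

$$\sum_{x,y}f(x)\overline{f(y)}\,\psi(g^{-1}y^{-1}xg).$$

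Fix $\epsilon>0$. The elements $g$ for which $|\psi(g^{-1}y^{-1}xg)|>\epsilon$ for some distinct $x,y\in\operatorname{supp}f$ lie in finitely many cosets of centralizers of elements of $A\setminus\{e\}$. These centralizers have infinite index, and finitely many cosets of subgroups of infinite index cannot cover a group [11]. For any other $g$, the average is at least $\|f\|_2^2-\epsilon\|f\|_1^2$. This proves Eq. (8).

Choose pairwise disjoint, non-empty, symmetric open sets $O_0$ and $O_{ij}$ in $\widehat A\setminus\{1\}$. Let $(f_j)$ be a dense sequence of finitely supported elements of $\ell^1(G)$. For each $(i,j)$, use Eq. (8) to choose $\chi\in O_{ij}$ and $b_{ij}=\delta_g$ with $\|f_jb_{ij}\eta_\chi\|\ge\|f_j\|_2/2$. Take real $r,r'\in\ell^1(A)$ with transforms vanishing outside $O_{ij}$, with $r'r=r$ and $\widehat r(\chi)=1$. With $Z=A$, Eq. (7) gives pairwise disjoint switches with $w_{ij}=\eta_\chi$.

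We apply Theorem 2 with $C=G$. If $\mu b_{ij}w_{ij}=0$ for all $j$, then $\|f_j\|_2\le2\|f_j-\mu\|_1$ for all $j$, so $\mu=0$. This is (a). For (b), take a nonzero real $\mu_0\in\ell^1(A)$ whose transform vanishes outside $O_0$. $\square$

**Theorem 6.** *Let $G$ be a finitely generated discrete group such that $G/FC(G)$ is not an infinite torsion group. Then $\mathrm{Ch}(G)$ is Borel if $G$ has an Abelian subgroup of finite index, and complete coanalytic otherwise.*

*Proof.* In the first case, $G$ has a subgroup $A\cong\mathbb Z^d$ of finite index. Apply Lemma 4 to $\phi+1$, with $t_i$ the point masses at representatives of the cosets $Ag$.

In the second case, $G/FC(G)$ is infinite. Indeed, if it were finite, then $FC(G)$ would be finitely generated, so its center would have finite index in $G$. By hypothesis, some $a\in G$ therefore has infinite order modulo $FC(G)$. Theorem 5 applies with $A=\langle a\rangle$. $\square$

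The hypothesis on $G/FC(G)$ holds if $G$ is virtually solvable, because finitely generated virtually solvable torsion groups are finite. It also holds if $G$ contains a non-Abelian free subgroup, which must meet $FC(G)$ trivially. Every finitely generated linear group is of one of these two kinds [18].

**Example 1.** A Borel criterion exists on every crystallographic group. None exists on a non-Abelian free group, on $SL_n(\mathbb Z)$ for $n\ge2$, on the integer Heisenberg group, or on the lamplighter group.

## 5 Characteristic kernels on connected groups

### 5.1 Lie groups and the adjoint representation

Until Section 5.4, $G$ is a connected Lie group with Lie algebra $\mathfrak g$. We use the standard facts that a normal torus of $G$ is central, that $\operatorname{Aut}(G)$ is closed in $GL(\mathfrak g)$, and that a minimal ideal of $\mathfrak g$ is simple or Abelian. We also need the following known results. See [5] for (i) and (ii), and [10] for (iii).

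**Theorem 7.** *(i) $\operatorname{Ad}(G)$ is bounded if and only if $G\cong\mathbb R^d\times K$ with $K$ compact.*

*(ii) (Malcev) If $\operatorname{Ad}(G)$ is not closed in $GL(\mathfrak g)$, there is $X\in\mathfrak g$ such that the closure of $\operatorname{Ad}(\exp\mathbb RX)$ is a torus not contained in $\operatorname{Ad}(G)$.*

*(iii) (Moore) Let $X\in\mathfrak g$, and let $\mathfrak h$ be the smallest ideal such that $e^{\mathbb R\operatorname{ad}X}$ acts on $\mathfrak g/\mathfrak h$ as a relatively compact group. In any representation of $G$, a vector fixed by $\exp\mathbb RX$ is fixed by $\exp\mathfrak h$.*

If $\operatorname{ad}X$ is nilpotent in (iii), then $[X,\mathfrak g]\subset\mathfrak h$, so $\mathbb RX+\mathfrak h$ is an ideal. The vector is then fixed by the exponential of the ideal generated by $X$.

Let $W$ be the sum of the minimal ideals of $\mathfrak g$ that are Abelian and not central. It is an Abelian ideal. It meets the center trivially, being a sum of nontrivial irreducible $\mathfrak g$-modules.

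**Lemma 8.** *The exponential map identifies $W$ with a closed normal vector subgroup of $G$.*

*Proof.* The closure $B$ of $\exp W$ is connected, Abelian and normal. Its maximal torus $T_B$ is normal in $G$, hence central, so its Lie algebra $\mathfrak t$ meets $W$ trivially. The image of $W$ in the vector group $B/T_B$ is a dense linear subspace, so it is everything. Thus $\operatorname{Lie}(B)=W\oplus\mathfrak t$ and $B\cong W\times T_B$. $\square$

We say that $G$ is of *Fourier type* if $\operatorname{Ad}(G)$ is bounded. We say that it is of *mixing type* if the following two conditions hold.

- **(M1)** The center of $G$ is compact and $\operatorname{Ad}(G)$ is closed. Equivalently, $\operatorname{Ad}:G\to GL(\mathfrak g)$ is proper.
- **(M2)** The kernel of some linear functional on $W$ contains no nonzero ideal of $\mathfrak g$.

Condition (M2) is automatic if $W=0$. It is an analogue of Gaschütz's condition for the existence of a faithful irreducible representation (see [1]).

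### 5.2 A criterion on groups of mixing type

Let $G$ be of mixing type. By (M2), the $G$-orbit of some $\gamma_0\in W^*$ contains a basis $g_1\gamma_0,\dots,g_l\gamma_0$. The polynomial $\Delta(\gamma)=\det(g_1\gamma,\dots,g_l\gamma)$ is nonzero, and it vanishes at every $\gamma$ whose kernel contains a nonzero ideal. Let $\nu_0\in L^1(\exp W)$ have Fourier transform $\Delta(\gamma)e^{-|\gamma|^2}$. If $W=0$, put $\nu_0=\delta_e$.

There are finitely many non-compact simple ideals $\mathfrak s_i$ of $\mathfrak g$. For each, choose $a_i\in\exp\mathfrak s_i$ generating an infinite discrete subgroup. Define

$$\nu=\nu_0\prod_i(\delta_e-\delta_{a_i}).$$

Each factor acts injectively on $L^2(L)$, where $L$ is the closed Abelian subgroup carrying it. As a representation of $L$, the space $L^2(G)$ is a multiple of $L^2(L)$. Hence $\nu$ acts injectively on $L^2(G)$, and

$$\nu\mu=0\ \Longrightarrow\ \mu=0. \tag{9}$$

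For a compact subgroup $K$, let $m_K$ be its Haar probability. For a character $\chi$ of a central torus $T$, let $\varepsilon_\chi=\bar\chi\, m_T$ be the corresponding central idempotent of $M(G)$.

**Theorem 9.** *Let $G$ be of mixing type, let $T$ be the identity component of its center, and suppose that $\chi$ is a faithful character of $T$ (the case $T=\{e\}$ is allowed). Then $N(\phi)\cap\varepsilon_\chi M(G)=0$ if and only if the functions*

$$F_y(x)=\iint\phi(y^{-1}axz)\,d\nu(a)\,d\varepsilon_\chi(z)\qquad(y\in G)$$

*span a dense subspace of $C_\chi=\{F\in C_0(G):F(xz)=\chi(z)F(x)\text{ for }z\in T\}$. This is a Borel condition on $\phi$.*

*Proof.* Let $\phi=\langle\pi(\cdot)\xi,\xi\rangle$ with $\xi$ cyclic, and let $H$ be the subspace on which $T$ acts by $\chi$. Let $H_0$ be the closed span of the vectors in $H$ fixed by some $\exp\mathfrak s_i$, or by $\exp V$ for some nonzero ideal $V\subset W$. Each of these fixed spaces is $G$-invariant and is killed by one factor of $\nu$. Thus $\pi(\nu)H_0=0$.

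We show, by the method of Howe and Moore [6], that the matrix coefficients of $H\ominus H_0$ vanish at infinity. Otherwise there are $g_n\to\infty$ such that $\pi(g_n)$ converges weakly on this space to an operator $Q\ne0$. By (M1), after passing to a subsequence and possibly to inverses, $\|\operatorname{Ad}g_n\|\to\infty$. After passing to a further subsequence, there are $Y_n\to0$ with $X_n=\operatorname{Ad}(g_n)Y_n\to X\ne0$. The eigenvalues of $\operatorname{ad}X_n$ tend to zero, so $\operatorname{ad}X$ is nilpotent. Taking limits in

$$\pi(\exp tX_n)\pi(g_n)=\pi(g_n)\pi(\exp tY_n)$$

gives $\pi(\exp tX)Q=Q$. By Theorem 7(iii), the range of $Q$ is fixed by $\exp\mathfrak j$, where $\mathfrak j$ is the ideal generated by $X$.

Take a minimal ideal $\mathfrak m$ of $\mathfrak g$ inside $\mathfrak j$. It is not central, because $\chi$ is faithful. It is not compact simple either: such an ideal is a direct summand in which the nilpotent element $X$ has zero component, so it meets $\mathfrak j$ trivially. Thus $\mathfrak m$ is some $\mathfrak s_i$ or lies in $W$. The range of $Q$ then lies in $H_0$, a contradiction.

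Now

$$F_y(x)=\big\langle\pi(x)\varepsilon_\chi\xi,\ \pi(\nu)^*\pi(y)\varepsilon_\chi\xi\big\rangle,$$

and the second vector lies in $H\ominus H_0$. Hence $F_y\in C_\chi$. The dual of $C_\chi$ is $\varepsilon_\chi M(G)$, and an element $\mu$ of this dual annihilates all $F_y$ exactly when $\nu\mu\in N(\phi)$. Since $N(\phi)$ is a left ideal, the equivalence follows from Eq. (9) and the Hahn–Banach theorem.

The same argument allows us to restrict $y$ to a countable dense set. Each value $F_y(x)$ is continuous in $\phi$. Density says that each member of a countable dense subset of $C_\chi$ can be approximated by complex rational combinations of the $F_y$, which is a Borel condition. $\square$

### 5.3 The remaining Lie groups

**Theorem 10.** *If a connected Lie group $G$ is neither of Fourier type nor of mixing type, then $\mathrm{Ch}(G)$ is complete coanalytic.*

*Proof.* **Step 1.** We find an element $X\in\mathfrak g$ with unbounded adjoint orbit, and a family $\mathcal A$ of irreducible representations that separates $M(G)$, with the following property. For every $\sigma\in\mathcal A$ there is a closed non-compact Abelian subgroup $Z_\sigma$ whose eigenvectors span a dense subspace of $\sigma$. Moreover, for each such eigenvector, the $u_m$ of Lemma 3 can be chosen to commute with $\exp\mathbb RX$.

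Elements with unbounded orbit exist because $G$ is not of Fourier type. There are three cases.

*Case 1: the center is non-compact.* Let $X$ be any element with unbounded orbit. Let $\mathcal A$ contain all irreducible representations, and let $Z_\sigma$ be the center.

*Case 2: $\operatorname{Ad}(G)$ is not closed.* Take $X$ from Theorem 7(ii), and let $S\subset\operatorname{Aut}(G)$ be the torus given there. The subgroup $Z=\exp\mathbb RX$ cannot have compact closure, since that would give $S\subset\operatorname{Ad}(G)$. It is therefore closed and non-compact.

In $G\rtimes S$, the elements $z_t=(\exp tX,\operatorname{Ad}\exp(-tX))$ are central, and together with $G$ they generate a dense subgroup. So the irreducible representations of $G\rtimes S$ restrict irreducibly to $G$. Let $\mathcal A$ consist of these restrictions. They separate $M(G)$. In each of them, $Z$ acts through $S$ up to scalars, so there is a basis of $Z$-eigenvectors. Take $Z_\sigma=Z$.

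It remains to check that the orbit of $X$ is unbounded. If it were bounded, the ideal it spans would have an invariant inner product. That ideal would be the direct sum of an Abelian ideal of $\mathfrak g$ and a compact semisimple one. Write $X=X_1+X_2$ accordingly. Then $(\operatorname{ad}X_1)^2=0$, and $e^{t\operatorname{ad}X_2}$ stays in a compact subgroup of $\operatorname{Ad}(G)$. Boundedness of $e^{t\operatorname{ad}X}$ forces $\operatorname{ad}X_1=0$. Hence $S\subset\operatorname{Ad}(G)$, a contradiction.

*Case 3: (M2) fails.* Let $\mathcal A$ contain all irreducible representations. The map sending $\gamma\in W^*$ to the largest ideal in $\ker\gamma$ is Borel, $G$-invariant and never zero. For $\sigma\in\mathcal A$, the spectral projections of $\sigma|_{\exp W}$ on $G$-invariant sets commute with $\sigma(G)$, so they are $0$ or $I$. The map therefore takes a single value $V_\sigma\neq0$ almost everywhere for the spectral measure. Thus $\sigma$ is trivial on $Z_\sigma=\exp V_\sigma$.

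If some $X\in W$ has unbounded orbit, use that $X$; it commutes with all of $W$. Otherwise $W$ has an invariant inner product. Radial $u_m$ on $Z_\sigma$ are then central in $M(G)$, and any $X$ with unbounded orbit will do.

**Step 2.** We construct the subgroup $C$ of Theorem 2. Let $\mathfrak i$ be the ideal spanned by the orbit of $X$. If the generator $d\sigma(X)$ is bounded in a representation $\sigma$, then $Y\mapsto\|d\sigma(Y)\|$ is a finite, $\operatorname{Ad}$-invariant seminorm on $\mathfrak i$. The common kernel $\mathfrak c$ of all these seminorms is an ideal. It is nonzero, since otherwise finitely many of them would add up to an invariant norm, and the orbit of $X$ would be bounded.

Let $C\neq\{e\}$ be the closed normal subgroup generated by $\exp\mathfrak c$. Let $\mathcal U$ be the set of $\sigma\in\mathcal A$ that are nontrivial on $C$. This set is non-empty, and $d\sigma(X)$ is unbounded for all $\sigma\in\mathcal U$. The other members of $\mathcal A$ kill $J$. Hence the seminorm

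$$\|\mu\|_{\mathcal U}=\sup_{\sigma\in\mathcal U}\|\sigma(\mu)\|$$

is a norm on $J$.

**Step 3.** We construct the switches. By a *filter* we mean the image under $t\mapsto\exp tX$ of a real even Schwartz density with compactly supported Fourier transform. Filters with disjoint Fourier supports have product zero.

Choose $\sigma\in\mathcal U$ and a filter $r_0$ with $\sigma(r_0)\ne0$. Since $\sigma$ is irreducible, it has no nonzero $C$-fixed vector. So $\mu_0=(\delta_g-\delta_e)r_0$ is a nonzero element of $J$ for some $g\in C$.

Let $(f_j)$ be a dense sequence in real $L^1(G)$, and treat the pairs $(i,j)$ one at a time. Choose $\sigma\in\mathcal U$ with $\|\sigma(f_j)\|\ge\|f_j\|_{\mathcal U}/2$. Since $d\sigma(X)$ is unbounded, there are filters $r,r'$ with $r'r=r$ and $\sigma(r)\ne0$ whose Fourier supports avoid those of the finitely many filters already used, including $r_0$. Choose a $Z_\sigma$-eigenvector $\eta$ with $r\eta\neq0$. By Step 1, Eq. (7) gives a switch with $w_{ij}=r\eta$. These switches are pairwise disjoint, and $\mu_0$ annihilates them all. This is (b).

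Let $H_{\mathbb R}$ be the closure of $\{bw_{ij}:b\text{ real}\}$, regarded as a real Hilbert space. Its complexification is the cyclic representation of $\operatorname{Re}\psi=(\psi+\bar\psi)/2$, where $\psi=\langle\sigma(\cdot)w_{ij},w_{ij}\rangle$, and so it contains $\sigma$. Complexification preserves operator norms, so the norm of $f_j$ on $H_{\mathbb R}$ is at least $\|\sigma(f_j)\|$. We can therefore choose a real $b_{ij}$ with

$$\|b_{ij}w_{ij}\|=1,\qquad\|f_jb_{ij}w_{ij}\|\ge\|f_j\|_{\mathcal U}/4.$$

Fix $i$, and let $\mu\in J$ kill every $b_{ij}w_{ij}$. For real $h\in L^1(G)$, the function $f=h\mu\in J$ does the same. Then $\|f_j\|_{\mathcal U}\le4\|f_j-f\|_1$ for all $j$, so $\|f\|_{\mathcal U}=0$ and $f=0$. As $h$ is arbitrary, $\mu=0$. This is (a), and Theorem 2 applies. $\square$

### 5.4 The dichotomy for connected groups

We can now prove the main theorem.

**Theorem 11.** *Let $G$ be a connected, second countable, locally compact group. If every Lie quotient of $G$ by a compact normal subgroup is of Fourier type or of mixing type, then $\mathrm{Ch}(G)$ is Borel. Otherwise $\mathrm{Ch}(G)$ is complete coanalytic.*

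*If $G$ is a Lie group, it suffices to examine the quotients by closed subgroups of its largest central torus. In particular, if that torus is trivial, it suffices to examine $G$ itself.*

*Proof.* For a compact normal subgroup $K$, the measure $m_K$ is a central idempotent, and $m_KM(G)$ is identified with $M(G/K)$. The average $\phi_K(xK)=\int_K\phi(xk)\,dm_K(k)$ depends continuously on $\phi$, and

$$N(\phi_K)=N(\phi)\cap m_KM(G).$$

Suppose that a Lie quotient $G/K$ is of neither type. By Eq. (2), choose $\psi\in P(G)$ imposing $\mu(\delta_e-m_K)=0$, so that $N(\psi)=m_KM(G)$. Lift $\phi\in P(G/K)$ to $G$ and add $\psi$. This is a continuous map, and the resulting kernel is characteristic exactly when $\phi$ is. By Theorem 10 and Lemma 1, $\mathrm{Ch}(G)$ is complete coanalytic.

For the positive assertion, it is enough by Lemma 1 to show that $D(G)=\{\phi:N(\phi)\ne0\}$ is Borel.

First let $G=\mathbb R^d\times K$ be of Fourier type. If $N(\phi)\ne0$, the Peter–Weyl theorem gives a nonzero element of $N(\phi)\cap L^1(G)$ in one isotypic component for $K$. The elements of that component are uniquely of the form $\sum f_it_i$, where $f_i\in L^1(\mathbb R^d)$ and the $t_i$ are a finite basis of matrix coefficients on $K$. There are countably many components, so $D(G)$ is Borel by Lemma 4.

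Next let $G$ be a Lie group with largest central torus $T$, and assume the hypothesis for closed subgroups of $T$. If $N(\phi)\neq0$, then $\varepsilon_\chi N(\phi)\ne0$ for some $\chi$ in the countable group $\widehat T$. For each $\chi$, put $K=\ker\chi$ and define a Borel set $D_\chi$ as follows.

- If $G/K$ is of Fourier type, let $D_\chi=\{\phi:\phi_K\in D(G/K)\}$.
- Otherwise $G/K$ is of mixing type, and the identity component of its center is a torus. The identity component of its preimage in $G$ is compact, solvable and normal, hence a central torus. So the torus in question is $T/K$, on which $\chi$ is faithful. Let $D_\chi=\{\phi:N(\phi_K)\cap\varepsilon_\chi M(G/K)\ne0\}$, which is Borel by Theorem 9.

In both cases $D_\chi\subset D(G)$, and $D_\chi$ contains every $\phi$ with $\varepsilon_\chi N(\phi)\ne0$. Hence $D(G)=\bigcup_\chi D_\chi$ is Borel. This also proves the assertions about Lie groups.

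Finally, a connected group $G$ has compact normal subgroups $K_n$ shrinking to $e$ with $G/K_n$ Lie [9]. Each $G/K_n$ inherits the hypothesis. Since $m_{K_n}f\to f$ for $f\in L^1(G)$, we have $D(G)=\bigcup_n\{\phi:\phi_{K_n}\in D(G/K_n)\}$, which is Borel. $\square$

**Example 2.** *Rigid motions.* For $n\ge2$, the group $SE(n)=\mathbb R^n\rtimes SO(n)$ has trivial center, $\operatorname{Ad}$ is proper, and $W=\mathbb R^n$ is irreducible. It is of mixing type. By Theorem 9 and Lemma 1, $\phi$ is characteristic if and only if the functions $x\mapsto\int\phi(y^{-1}ax)\,d\nu(a)$ span a dense subspace of $C_0(G)$. No decay of $\phi$ is assumed. In contrast, $SE(n)\times\mathbb R$, the group of poses with a time coordinate, has non-compact center and admits no Borel criterion.

**Example 3.** *Matrix and nilpotent groups.* Connected semisimple groups with finite center, such as $SL_n(\mathbb R)$, are of mixing type and have a Borel criterion. There is none on $GL_n^+(\mathbb R)$ for $n\ge2$, or on any non-Abelian simply connected nilpotent Lie group. These groups have non-compact center and unbounded adjoint action.

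**Example 4.** *Location and scale.* Consider the maps $x\mapsto ax+b$ of $\mathbb R^n$, with scalar $a>0$. This group is of mixing type for $n=1$. For $n\ge2$, every line in $W=\mathbb R^n$ is an ideal, so (M2) fails and no Borel criterion exists.

## 6 Conclusions

We have determined the connected groups on which characteristic shift-invariant kernels can be described by a Borel condition. Among finitely generated linear or virtually solvable groups, such a description exists only in the virtually Abelian case. On all other groups in these classes, an exact criterion in the manner of [3] is impossible, whatever version of Bochner's theorem is used. The obstruction already appears when choosing a subsum of one fixed series of kernels.

Our results do not decide every disconnected group. For finitely generated groups, the remaining case is that $G/FC(G)$ is an infinite torsion group and Theorem 5 does not apply. The results also concern the whole cone of continuous shift-invariant kernels. For kernels that vanish at infinity, density of the translates in $C_0(G)$ is a Borel test on every non-compact group [15]. On the groups of Theorems 5 and 10, some restriction on the kernel is therefore necessary for any exact Borel criterion.

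## References

[1] B. Bekka and P. de la Harpe. Irreducibly represented groups. *Comment. Math. Helv.*, 83:847–868, 2008.

[2] G. B. Folland. *A Course in Abstract Harmonic Analysis*. CRC Press, 1995.

[3] K. Fukumizu, B. Sriperumbudur, A. Gretton, and B. Schölkopf. Characteristic kernels on groups and semigroups. *Advances in NIPS 21*, 2009.

[4] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[5] J. Hilgert and K.-H. Neeb. *Structure and Geometry of Lie Groups*. Springer, 2012.

[6] R. E. Howe and C. C. Moore. Asymptotic properties of unitary representations. *J. Funct. Anal.*, 32:72–96, 1979.

[7] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[8] A. S. Kechris and A. Louveau. *Descriptive Set Theory and the Structure of Sets of Uniqueness*. Cambridge University Press, 1987.

[9] D. Montgomery and L. Zippin. *Topological Transformation Groups*. Interscience, 1955.

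[10] C. C. Moore. The Mautner phenomenon for general unitary representations. *Pacific J. Math.*, 86:155–169, 1980.

[11] B. H. Neumann. Groups covered by permutable subsets. *J. London Math. Soc.*, 29:236–248, 1954.

[12] W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

[13] S. Said, N. Da Costa, F. Steinert, and C. Mostajeran. Universality of kernels on Riemannian symmetric spaces. arXiv:2608.00010, 2026.

[14] C.-J. Simon-Gabriel and B. Schölkopf. Kernel distribution embeddings: universal kernels, characteristic kernels and kernel metrics on distributions. *JMLR*, 19, 2018.

[15] B. K. Sriperumbudur, K. Fukumizu, and G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *JMLR*, 12:2389–2410, 2011.

[16] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, G. Lanckriet, and B. Schölkopf. Injective Hilbert space embeddings of probability measures. In *Proc. COLT*, 2008.

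[17] F. Steinert, S. Said, and C. Mostajeran. Universal kernels via harmonic analysis on Riemannian symmetric spaces. arXiv:2506.19245, 2025.

[18] J. Tits. Free subgroups in linear groups. *J. Algebra*, 20:250–270, 1972.
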